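# A simpler proof of weak split duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many US states ask that political districts split as few counties as possible. A key tool for certifying that a plan does so is *weak split duality*: every contiguous, population-balanced plan with $k$ districts has at least $k-c^*$ county splits, where $c^*$ is the maximum number of county clusters. The shortest proof that we know of builds an auxiliary bipartite graph, counts its edges, quotes a bound on its number of components, and converts the components to clusters. We give a direct proof: for each county in turn, merge everything that meets it. The proof uses only the definitions and gives the theorem in full generality.

## 1. Introduction

Map drawers are often required to keep counties whole, yet population balance usually forces them to split some. A court that reviews a plan may therefore want to know how many splits were unavoidable. An upper bound is certified by showing a map. A lower bound needs an argument that covers all maps, and that argument is most useful if a non-specialist can follow it.

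One such argument comes from county clusterings (Carter et al. 2020, Shahmizad and Buchanan 2023). Suppose that a state is to be divided into $k$ contiguous districts, each with population between $L$ and $U$. Let $C$ be its set of counties, let $G_C$ be their adjacency graph, and let $p(\cdot)$ denote population.

**Definition 1.** A *county clustering* partitions $C$ into clusters $C_1,\dots,C_q$ and gives them sizes $k_1,\dots,k_q$ so that:

1. the sizes are positive integers with sum $k$;
2. every $C_j$ is connected in $G_C$;
3. $Lk_j\le p(C_j)\le Uk_j$ for every $j$.

A county that meets $t$ districts is said to be split $t-1$ times. For an instance that admits at least one plan, let $s^*$ be the minimum total number of county splits, and let $c^*$ be the maximum number of clusters in a county clustering.

**Definition 2.** *Weak split duality* is the inequality $s^*\ge k-c^*$. *Strong split duality* is the equation $s^*=k-c^*$.

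Weak split duality always holds. It is Theorem 1 of Shahmizad and Buchanan (2023), who credit the statement to Carter et al. (2020), and it underlies their optimality proofs. For example, Pennsylvania has $k=17$ congressional districts. With 2020 census data and a $\pm0.5\%$ deviation, they compute $c^*=10$, so every plan has at least seven county splits.

In this paper, we give a simpler proof of this theorem. The idea is to make the counties whole again, one at a time, by merging districts. Repairing a county that is split $r$ times costs at most $r$ of the $k$ districts, and what survives all the repairs is a county clustering.

**Outline.** Section 2 reviews earlier proofs and fixes notation. Section 3 proves the theorem and compares the proof with the previous one. We conclude in Section 4.

## 2. Background and Literature Review

Carter et al. (2020) related county splits to county clusters in their study of North Carolina. They argued that $s^*=k-c^*$ apart from rare exceptions. Because they aim at equality, their argument also constructs districts, using a spanning tree and a count of so-called bad combines.

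Shahmizad and Buchanan (2023) isolated the inequality and gave the shortest proof of it that we know. Given a plan with $s$ county splits, they form the bipartite county-district incidence graph and find that it has $|C|+k$ vertices and $|C|+s$ edges. They then use the fact that a graph with $n$ vertices and $m$ edges has at least $n-m$ components, and take one cluster from each component. They also show that the gap $s^*-(k-c^*)$ can be arbitrarily large, although it is zero on all 140 of their US instances. Relatedly, Buchanan et al. (2023) refute the belief that $k-1$ splits are required under a 1-person deviation.

Counting merges is a classical technique. It is the bookkeeping behind the spanning tree algorithm of Kruskal (1956) and the union-find algorithm of Galler and Fischer (1964), and it is the usual way to prove the $n-m$ bound. In districting, merging districts is the first half of a recombination move (DeFord et al. 2021). Our contribution is the observation that, when the merges are performed on the districts themselves, one pass both builds the clustering and counts its clusters.

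### 2.1. Terminology and Notation

We use the model of Shahmizad and Buchanan (2023). The vertices of a finite graph $G=(V,E)$ are geographic units, such as census tracts, with nonnegative populations. The population $p(S)$ of a set $S$ is the sum of its members' populations. A vertex set is *connected* if it is nonempty and induces a connected subgraph.

The counties partition $V$ into sets $V_c$ for $c\in C$. Two counties are adjacent in $G_C$ when an edge of $G$ joins them. As in that paper, each $V_c$ is assumed to be connected; Remark 1 shows that this assumption can be dropped.

A *districting plan* is a map $f:V\to\{1,\dots,k\}$ whose districts $f^{-1}(1),\dots,f^{-1}(k)$ are connected and have populations in $[L,U]$. The set of districts that meet county $c$ is $f[V_c]$, so the plan's number of *county splits* is

$$s=\sum_{c\in C}\bigl(|f[V_c]|-1\bigr).\tag{1}$$

## 3. Split Duality

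**Theorem 1 (Weak split duality).** *If a districting plan has $k$ districts and $s$ county splits, then some county clustering has at least $k-s$ clusters. In particular, $s^*\ge k-c^*$ for every instance that admits a plan.*

*Proof.* Start with the $k$ districts as *regions*. For each county $c$ in turn, replace the regions that meet $V_c$ by their union. This union is connected, because it contains the connected set $V_c$ and each merged region is connected and meets $V_c$. So, the regions always partition $V$ into connected unions of districts. In particular, at most $|f[V_c]|$ regions meet $V_c$, and the step for $c$ loses at most $|f[V_c]|-1$ regions. By (1), at least $k-s$ regions remain at the end.

Each county now lies in one region, so the regions partition the counties into sets that are connected in $G_C$. Let the size of a region be its number of districts. The sizes are positive and sum to $k$, and a union of $t$ districts has population between $Lt$ and $Ut$. So, the regions form a county clustering, and $c^*\ge k-s$. $\square$

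*Example.* Let $k=4$ and $L=U=10$. Let $G$ be a path of six tracts, with populations and counties as follows.

| population | 10 | 4 | 6 | 3 | 7 | 10 |
|---|---|---|---|---|---|---|
| county | W | W | X | X | Y | Z |
| district | 1 | 2 | 2 | 3 | 3 | 4 |
| region after W | 12 | 12 | 12 | 3 | 3 | 4 |
| region after X | 123 | 123 | 123 | 123 | 123 | 4 |

Each region is labeled by the districts it contains. The plan splits W and X once each, so $s=2$. The steps for W and X each lose one region, and the steps for Y and Z change nothing. We are left with $k-s=2$ clusters: $\{\mathrm W,\mathrm X,\mathrm Y\}$ of size 3 and $\{\mathrm Z\}$ of size 1. $\square$

*Remark 1.* The theorem also holds when some counties are disconnected. Add an edge between every two nonadjacent vertices of the same county. This leaves $G_C$ and the county clusterings unchanged, and the given plan remains a plan with $s$ splits. Now apply Theorem 1.

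### 3.1. Comparison with the Incidence Graph Proof

The incidence graph proof has four steps:

1. define an auxiliary graph on the counties and districts;
2. show that it has $|C|+s$ edges, so that $|C|$ cancels from $n-m$;
3. invoke the $n-m$ bound on its number of components;
4. convert the components into clusters that satisfy Definition 1.

The proof above has no auxiliary graph and no edge count, and it quotes no outside result. The only count is the number of regions lost, which is bounded term by term by the definition (1) of $s$. The verification in step 4 is left to the reader by Shahmizad and Buchanan (2023). Written out, it requires showing that each component contains a district, that its counties and its districts cover the same vertices, and that a path in the incidence graph yields a walk in $G_C$. Here the first two facts are built into the construction, the third is replaced by one sentence about unions of connected sets, and the whole verification is included.

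The two proofs produce the same clustering, and both rest on the principle that joining two groups lowers the number of groups by one. The earlier proof was already short, so the gain is modest. It comes from applying that principle directly to the map, without translating the problem to another graph and back.

## 4. Conclusion and Future Work

Weak split duality follows from one pass over the counties. Making a county whole costs at most as many regions as the county has splits, so $k$ districts and $s$ splits leave at least $k-s$ clusters. The procedure can be carried out by hand on a printed map, which may help when the bound is presented to a court or to the public.

Our proof says nothing about the reverse inequality, which is false in general. It would be interesting to find simple, checkable conditions that guarantee strong split duality and that cover the instances seen in practice.
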